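# TIGHT DEPTH LOWER BOUNDS FOR GNN REFINEMENT OF MIN-k-PARTITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) for Min-k-Partition refine a point of the simplex relaxation by repeated message passing. For lifted geometry-aligned GNNs, the known guarantee is inherited from mirror descent: a residual of order $1/M$ after $M$ layers. We determine how far any width, parameters, or local architecture can improve a guarantee of this kind. Its KL residual can be made arbitrarily small without communication, so we use the Euclidean counterpart with inverse step size $\lambda\in[0,1]$, which at $\lambda=0$ is the Frank–Wolfe gap. The task is to bring this residual below an $\varepsilon$ fraction of the total weight, while raising the objective by at most a small fixed fraction of that weight. For every fixed $k\ge2$, we prove that this requires worst-case depth $\Omega(\varepsilon^{-1}(\varepsilon+\lambda)^{-1/2})$. The bound covers all randomized local algorithms and holds on unweighted regular graphs, whose degree and size grow with $1/\varepsilon$. A recurrent network with $3k$ state variables per node matches it up to a constant for every $\lambda$. Thus the $1/M$ rate cannot be improved at $\lambda=1$, and the optimal rate for the Frank–Wolfe gap is $M^{-2/3}$.

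## 1 INTRODUCTION

Min-k-Partition asks for a labeling of a weighted graph with $k$ labels that leaves as little weight as possible on monochromatic edges. The problem contains Max-Cut and is NP-hard. Scalable solvers often replace each label by a probability vector, search for a stationary point of the resulting quadratic objective, and round.

Classical analyses give several rates for this search. Projected gradient descent reduces its squared residual at rate $1/M$. The Frank–Wolfe method reduces the first-order optimality gap at rate $M^{-1/2}$ (Lacoste-Julien, 2016). Interior-point methods have a better dependence on accuracy (Ye, 1998), but each iteration requires global linear algebra.

Learned solvers aim to make more progress per round of communication. Anonymous (2026) derive a degree-weighted KL geometry for the relaxation and lift its mirror descent update to trainable layers of arbitrary width, obtaining LGA-GNNs. Their Theorems 3.6 and 4.2 give a residual of order $1/M$ for mirror descent and for the lifted network. Qiu et al. (2026) sharpen the constants for mirror descent and keep this rate. Yet in the experiments of Anonymous (2026), four learned layers outperform twenty analytical iterations. This raises the question of how much depth lifting can save in the worst case.

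Existing lower bounds do not answer it. The depth bounds of Loukas (2020) weaken as the width grows. Balliu et al. (2025) give width-independent bounds for *exactly* locally optimal cuts, where one unsatisfied vertex is a failure. Oracle bounds for stationary points (Carmon et al., 2020; 2021) use nonquadratic functions accessed through their derivatives, whereas a wide GNN can read and optimize its whole neighborhood.

In this work, we prove a width-independent lower bound for approximate stationarity and show that it is tight. The hard instance forces information to cross one long convex gadget many times in sequence. Reusing the gadget multiplies the delay without multiplying the total weight.

We make three contributions:

- **Depth Lower Bound.** For fixed $k$, a local algorithm that nearly preserves the initial objective needs depth $\Omega(\varepsilon^{-1}(\varepsilon+\lambda)^{-1/2})$ to reach normalized Euclidean residual $\varepsilon$ on all regular graphs (Theorem 3.1). For the Frank–Wolfe gap this is $\Omega(\varepsilon^{-3/2})$. We know of no earlier width-independent bound for this task that is superlinear in $1/\varepsilon$.
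- **Shared Delay Lines.** We construct a quadratic module of weight $O(n^2)$ that delays information for $n^3$ rounds and keeps a constant gap until the information has passed through.
- **Tightness at Every Step Size.** One shared message-passing layer with a simplex projection attains the bound for every $\lambda\in[0,1]$, with no logarithmic loss (Theorem 4.1).

## 2 PRELIMINARIES: LOCAL REFINEMENT FOR MIN-k-PARTITION

Let $W$ be the symmetric adjacency matrix of a graph on $N$ vertices, none isolated. The relaxation minimizes $f(X)=\frac12\langle X,WX\rangle$ over $\Delta_k^N$, the matrices whose rows $X_i$ are probability vectors. Write

$$d_i=\sum_j|W_{ij}|,\qquad D=\mathrm{diag}(d),\qquad S=\sum_i d_i,\qquad \|X\|_D^2=\sum_i d_i\|X_i\|_2^2 .$$

For $\lambda\in[0,1]$, we measure stationarity by the regularized gap (Fukushima, 1992)

$$R_\lambda(X)=\max_{Y\in\Delta_k^N}\Big\{\langle WX,X-Y\rangle-\frac\lambda2\|X-Y\|_D^2\Big\}.\tag{1}$$

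For a vertex set $V$, let $\mathrm{vol}(V)=\sum_{i\in V}d_i$ and

$$\mathrm{Gap}_V(X)=\sum_{i\in V}\mathrm{gap}_i(X),\qquad \mathrm{gap}_i(X)=\langle (WX)_i,X_i\rangle-\min_c\,(WX)_{ic}.$$

Then $R_0=\sum_i\mathrm{gap}_i$ is the Frank–Wolfe gap. For a discrete partition, it sums the gains of the best move at each vertex.

**Proposition 2.1 (Properties of the residual).**

1. *Let $W\ge0$, $\lambda>0$ and $X>0$. Let $X^+$ be the KL mirror step with node weights $p_i=Nd_i/S$ and step size $\eta=N/(\lambda S)$. Then $\eta^{-1}\sum_i p_iD_{\mathrm{KL}}(X_i^+\|X_i)\le R_\lambda(X)$.*
2. *Repeatedly replacing $X$ by the maximizer in (1) with $\lambda=1$ gives $\min_{t<M}R_1(X^{(t)})\le S/M$.*
3. *If $c\in(0,1]$ and $\mathrm{Gap}_V(X)\ge c\lambda\,\mathrm{vol}(V)$, then $R_\lambda(X)\ge\frac c4\mathrm{Gap}_V(X)$.*

By the first item, $R_\lambda$ controls the KL residual of Anonymous (2026). The second is the Euclidean form of their $1/M$ guarantee. The KL residual itself admits no depth lower bound, because it tends to zero as the rows approach any vertices of the simplex. A slightly softened rounding makes it arbitrarily small without communication.

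**Definition 2.2 (Local rule).** Each vertex receives its row of an initial point $X^{(0)}$ and an i.i.d. random seed. A *depth-$M$ local rule* outputs at each vertex a probability vector that is a measurable function of its rooted radius-$M$ neighborhood with these data, up to isomorphism. The function may depend on the instance and on an independent shared seed.

This model places no limit on width, precision, or computation. On regular graphs it includes every LGA-GNN with $M$ layers in total, counting recurrent applications, and any subsequent randomized rounding.

The uniform point is always stationary, so a refinement task must exclude collapse to it. We call $X$ **$\delta$-admissible** if $f(X)\le f(X^{(0)})+\delta S$. Descent methods are $0$-admissible.

## 3 A DEPTH LOWER BOUND FOR MIN-k-PARTITION

**Theorem 3.1 (Depth lower bound).** *For every $k\ge2$ there is $c_k>0$ with the following property. Given $\lambda\in[0,1]$, $M\ge1$ and $\zeta>0$, there are a simple unweighted regular graph and a strictly positive $X^{(0)}$ such that, with probability at least $1-\zeta$, the output $X$ of any depth-$M$ local rule either is not $\frac1{50k^2}$-admissible or satisfies*

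$$R_\lambda(X)\ \ge\ c_k\,S\,\min\big\{M^{-2/3},\ \lambda^{-1/2}M^{-1}\big\}.$$

Here $0^{-1/2}=\infty$. Since $\zeta$ is arbitrary, a union bound extends the theorem to global selection among any prescribed number of outputs. Keeping the best layer or the best rounding sample therefore does not help.

### 3.1 A Quadratic Program with Shared Delay Lines

We first build a quadratic $F$ on a box $[0,1]^{\mathcal U}$. It is a zero-chain in the spirit of Carmon et al. (2020). Quadratic chains between nonconvex links appear in Li et al. (2021), and Berkholz & Nordström (2016) reuse variables to slow Weisfeiler–Leman refinement. Our difficulty is that an algorithm may send many signals through a shared gadget at once, and none of these superpositions may be nearly stationary.

Fix integers $n,G\ge1$. There are $K=Gn^2$ *stages*, divided into $G$ *modules* of $n^2$ consecutive stages. Let $I_g$ be the stages of module $g$. Variables form *blocks*, each carrying probability weights $\pi$. Stage $j$ has three blocks:

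- an **emitter** $(e_j^+,e_j^-)$, with weights $(\frac12,\frac12)$;
- a **register** $(y_j^+,y_j^-,y_j^0)$, with weights $(\frac15,\frac15,\frac35)$;
- a **latch** $z_j$, with weight $1$.

Module $g$ also has a **line** of blocks $a_{g,0},\dots,a_{g,n}$. Each is a function of $s\in\{\pm1\}^{I_g}$, with uniform weights. Set $h_0=2$ and

$$e_j=e_j^+-e_j^-,\quad y_j=y_j^++y_j^-,\quad \ell_j=y_j^+-y_j^-,\quad m_j=y_j+3y_j^0,\quad h_j=y_j-2y_j^0 .$$

With $L=10^5$, define

$$\begin{aligned}F={}&\sum_{j=1}^K\Big[L\big(\tfrac12m_j^2-h_j^2\big)+12z_j(1-m_j)+2(e_j^++e_j^-)(1+2z_j)-2e_jh_{j-1}\Big]\\&+\sum_{g=1}^G\mathbb E_s\Big[\frac n2\sum_{i=1}^n(a_{g,i}-a_{g,i-1})^2-a_{g,0}\sum_{j\in I_g}e_js_j-a_{g,n}\sum_{j\in I_g}\ell_js_j\Big].\end{aligned}\tag{2}$$

A nearly stationary register is *off*, near $(0,0,0)$, or *on*, near $(1,1,0)$. When register $j-1$ is on and register $j$ is off, emitter $j$ pushes the pattern $s_j$ into the line. At the far end, this pattern switches register $j$ on. Latch $j$ then silences the emitter and frees the line.

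To track information, put $t_j=(j-1)(n+3)$. Give emitter $j$ the *release time* $t_j$, the pair $(i,j)$ the time $t_j+1+i$, and register $j$ the time $t_j+n+2$. Let $\mathcal F_t\subseteq\mathbb R^{\mathcal U}$ consist of the vectors such that

- every emitter or register released after time $t$ is constant on its block, and
- $a_{g,i}$ does not depend on $s_j$ whenever $(i,j)$ is released after time $t$.

Each $\mathcal F_t$ is the space of vectors constant on the classes of a partition of $\mathcal U$. These partitions become finer as $t$ grows.

**Proposition 3.2 (Slow propagation).** *If $t\ge-1$ and $x\in\mathcal F_t$, then the entrywise quotient $\nabla F(x)/\pi$ lies in $\mathcal F_{t+1}$.*

The gap of a coordinate is $\gamma(x_u)=\max_{x'\in[0,1]}\partial_uF(x)(x_u-x')$. Let $\Gamma_g(x)$ be the sum of these gaps over module $g$.

**Proposition 3.3 (No early stationary point).** *There is an absolute constant $\gamma_0>0$ such that every $x\in[0,1]^{\mathcal U}$ that is constant on register $K$ has $\max_g\Gamma_g(x)>\gamma_0$.*

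One module thus has weight $O(n^2)$ and delay $n^3$, and it forces a constant gap. This is the source of the exponent $2/3$.

### 3.2 Embedding into Regular Graphs

The next step removes negative coefficients and linear terms, and passes to $k$ labels. We apply the definitions of Section 2 also to weighted graphs with loops.

**Proposition 3.4 (Weighted template).** *For all $k,n,G$, there is a connected graph with a nonnegative rational weight matrix $A$, loops allowed, and total weight $S_A=O_k(Gn^2)$. It has increasingly fine vertex partitions $\mathcal P_0,\mathcal P_1,\dots$ and a strictly positive $X^{(0)}$, constant on the classes of $\mathcal P_0$, such that:*

1. *Vertices in one class of $\mathcal P_{t+1}$ send equal fractions of their degrees to each class of $\mathcal P_t$.*
2. *If $X$ is $\frac3{100k^2}$-admissible and constant on the classes of $\mathcal P_{Gn^3}$, then some vertex set $V$ has $\mathrm{Gap}_V(X)\ge c\max\{1,\mathrm{vol}(V)/n^2\}$. Here $c\in(0,1]$ depends only on $k$.*

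Finally, we pass to a graph of large degree and girth. The argument combines covering graphs (Angluin, 1980) with a spectral bound for local randomness of the kind proved by Backhausz et al. (2015).

**Proposition 3.5 (Regular realization).** *Given this template, $M\ge1$ and $\theta>0$, there is a simple unweighted regular graph whose vertices have template vertices as types, such that:*

1. *For points and vertex sets determined by types, $f$, $\mathrm{Gap}$ and $\mathrm{vol}$ equal their template values times $S/S_A$.*
2. *Let $X$ be the output of a depth-$M$ rule started at $X^{(0)}$, with its shared seed fixed. Each row of $\bar X=\mathbb EX$ depends only on the $\mathcal P_M$-class of its type. Moreover, $\mathbb E|f(X)-f(\bar X)|\le\theta S$, and $\mathbb E|\mathrm{Gap}_V(X)-\mathrm{Gap}_V(\bar X)|\le\theta S$ for every fixed $V$.*

Appendix B proves these propositions and deduces Theorem 3.1.

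## 4 A MATCHING RECURRENT NETWORK

### 4.1 Design of the Shared Layer

The matching network averages a long projected step twice. Its look-ahead follows optimistic acceleration (Wang & Abernethy, 2018), and its analysis is inspired by online-to-nonconvex conversion (Cutkosky et al., 2023).

Fix $\mu,\tau\in(0,1]$, and set $\alpha=\sqrt\mu/4$ and $\beta=\tau\alpha$. Let $\Pi$ be row-wise Euclidean projection onto the simplex. Starting from $Y_0=Z_1=U_1=X^{(0)}$, layer $t\ge1$ computes

$$\begin{aligned}\widehat X_t&=U_t+\tfrac\beta2\big((1-\alpha)Z_t+\alpha Y_{t-1}-U_t\big),& Y_t&=\Pi\big(\widehat X_t-\mu^{-1}D^{-1}W\widehat X_t\big),\\ Z_{t+1}&=(1-\alpha)Z_t+\alpha Y_t,& U_{t+1}&=(1-\beta)U_t+\beta Z_{t+1},\end{aligned}\tag{3}$$

and outputs $X_t=\frac12(U_t+U_{t+1})$. Each layer uses one aggregation and keeps $3k$ numbers per node.

### 4.2 Optimal Refinement Depth

**Theorem 4.1 (Matching upper bound).** *For $\varepsilon,\delta\in(0,1]$ and $\lambda\in[0,1]$, there are parameters $\mu,\tau$ and a depth $M=O(\delta^{-3/2}\varepsilon^{-1}(\varepsilon+\lambda)^{-1/2})$ with the following property. For every $k$, every graph with weights of either sign, and every $X^{(0)}$, all outputs of (3) are $\delta$-admissible and*

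$$\frac1M\sum_{t=1}^MR_\lambda(X_t)\le\varepsilon S .$$

**Corollary 4.2 (Optimal depth).** *Fix $k\ge2$ and $0<\delta\le\frac1{50k^2}$. Consider the least depth at which local rules produce, on every instance and with probability at least $\frac12$, a $\delta$-admissible $X$ with $R_\lambda(X)\le\varepsilon S$. As $\varepsilon\to0$, uniformly in $\lambda\in[0,1]$, this depth is*

$$\Theta\big(\varepsilon^{-1}(\varepsilon+\lambda)^{-1/2}\big).$$

Both proofs are in Appendix C.

## 5 CONCLUSION

We determined the worst-case depth of admissible local refinement for relaxed Min-k-Partition, as measured by the residuals $R_\lambda$. At $\lambda=1$, no lifting improves the rate of the analytical iteration. For the Frank–Wolfe gap, improvement stops at $M^{-2/3}$.

The hard graphs have large degree and size at least exponential in $M$, and their initial point is chosen adversarially. The results therefore leave room for faster refinement on small graphs, at bounded degree, or on particular distributions.

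## A PROOF OF PROPOSITION 2.1

Throughout the appendices we use $|\langle X,WY\rangle|\le\|X\|_D\|Y\|_D$. Feasible points satisfy $\|X\|_D^2\le S$ and $\|X-Y\|_D^2\le2S$.

*Item 1.* In each row, $\log X_i^+-\log X_i+\eta p_i^{-1}(WX)_i$ is a constant vector. Pairing it with $p_i(X_i^+-X_i)$ and summing gives

$$\langle WX,X-X^+\rangle=\eta^{-1}\sum_ip_i\big[D_{\mathrm{KL}}(X_i^+\|X_i)+D_{\mathrm{KL}}(X_i\|X_i^+)\big].$$

By Pinsker's inequality, the second divergences contribute at least $\frac\lambda2\|X-X^+\|_D^2$. Take $Y=X^+$ in (1).

*Item 2.* We have $f(Y)\le f(X)+\langle WX,Y-X\rangle+\frac12\|Y-X\|_D^2$, so each step decreases $f$ by at least $R_1(X)$. Also $|f|\le S/2$.

*Item 3.* Move each row in $V$ a fraction $c/2$ of the way to its best label. This gives $R_\lambda\ge\frac c2\mathrm{Gap}_V-\frac{c^2}4\lambda\,\mathrm{vol}(V)\ge\frac c4\mathrm{Gap}_V$. □

## B PROOFS FOR THE LOWER BOUND

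For $j\in I_g$, write $\hat a_i(j)=\mathbb E_s[a_{g,i}s_j]$. Set $e_{K+1}=0$.

### B.1 Proof of Proposition 3.2

The forms $m_j$, $e_j^++e_j^-$ and $z_j$ have gradients proportional to $\pi$ on their blocks. Differentiating through them contributes a block-constant vector to $\nabla F/\pi$. The forms $e_j,h_j,\ell_j$ vanish on constant blocks, and $\hat a_i(j)=0$ when $a_{g,i}$ does not depend on $s_j$.

Let $x\in\mathcal F_t$, and consider an object released after time $t+1$.

- **Emitter $j$.** Here $j\ge2$, since $t_1=0$. The remaining contributions are multiples of $h_{j-1}$ and $\hat a_0(j)$. The corresponding release times $t_j\mp1$ exceed $t$, so both vanish.
- **Register $j$.** The remaining contributions are multiples of $\hat a_n(j)$, $h_j$ and $e_{j+1}$. The corresponding release times are within one of the register's, so all vanish.
- **Pair $(i,j)$.** The squared differences contribute a linear combination of $a_{g,i}$ and its neighbors on the line, none of which depends on $s_j$. The only other dependence on $s_j$ is through $e_js_j$ if $i=0$, or $\ell_js_j$ if $i=n$. In each case the coefficient vanishes. □

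### B.2 Proof of Proposition 3.3

Suppose $\Gamma_g\le\gamma_0$ for all $g$, where $\gamma_0$ is sufficiently small and in particular $7\sqrt{L\gamma_0}\le1$. All implicit constants are absolute. On the box, $|\hat a_i(j)|\le\frac12$. Differentiating (2) gives

$$\begin{aligned}\partial_{y_j^\pm}F&=L(7y_j^0-y_j)\mp\hat a_n(j)-12z_j-2e_{j+1},&\partial_{z_j}F&=12(1-m_j)+4(e_j^++e_j^-),\\ \partial_{y_j^0}F&=L(7y_j+y_j^0)-36z_j+4e_{j+1},&\partial_{e_j^\pm}F&=2+4z_j\mp\big(2h_{j-1}+\hat a_0(j)\big).\end{aligned}$$

**Registers.** Let $\gamma_j$ be the total gap of register $j$, and put $\xi_j=36z_j+4|e_{j+1}|\le40$. From $y_j^0(Ly_j^0-\xi_j)\le\gamma_j$ we get $Ly_j^0\le\xi_j+\sqrt{L\gamma_j}$. In particular, $y_j^0<10^{-3}$. The gaps of $y_j^\pm$ then give

$$(1-y_j^\pm)\big(Ly_j\pm\hat a_n(j)-8\xi_j-7\sqrt{L\gamma_j}\big)\le\gamma_j .\tag{4}$$

Call $j$ *on* if $y_j\ge\frac1{100}$ and *off* otherwise. Declare index $0$ on.

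If $j\ge1$ is on, the second factor in (4) exceeds $1$. Hence

$$y_j^\pm\ge1-\gamma_j,\qquad|\ell_j|\le\gamma_j,\qquad m_j\ge1.9,\qquad1.9\le h_j\le2.\tag{5}$$

If $j$ is off, then $m_j,|h_j|\le0.1$ and $1-y_j^\pm\ge\frac12$. Using both signs in (4),

$$Ly_j+|\hat a_n(j)|\le8\xi_j+7\sqrt{L\gamma_j}+2\gamma_j.\tag{6}$$

Register $K$ is constant and $y_K^0<10^{-3}$, so it is off. Call $j$ a *front* if $j-1$ is on and $j$ is off. At least one front exists.

**Latches and emitters.** We have $\partial_{z_j}F\le-1$ when $j$ is on, and $\partial_{z_j}F\ge1$ when $j$ is off. Therefore $|z_j-\mathbf 1\{j\text{ on}\}|\le\gamma(z_j)$.

In all cases $\partial_{e_j^-}F\ge2-0.2-0.5>1$. The same bound holds for $\partial_{e_j^+}F$ if $j-1$ is off. If $j$ is on, then $\partial_{e_j^+}F\ge1.5-4\gamma_0\ge1$. If $j$ is a front, then $\partial_{e_j^+}F\le-1.3+4\gamma_0\le-1$. Thus

$$|e_j-\mathbf 1\{j\text{ is a front}\}|\le\gamma(e_j^+)+\gamma(e_j^-).$$

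Fix a module $g$ whose set $J$ of fronts is nonempty. If $j$ is off, then $j+1$ is not a front. Hence the sum of $\xi_j$ over the off stages of $I_g$ is $O(\gamma_0)$. Square and sum (6), and use (5) and $|\ell_j|\le y_j$. This yields

$$\sum_{j\in I_g}\ell_j^2+\sum_{j\in I_g}\big(e_j-\mathbf 1\{j\in J\}\big)^2+\sum_{j\in J}\hat a_n(j)^2=O(\gamma_0).\tag{7}$$

**The line.** Drop the index $g$. Put $\Sigma=\sum_{j\in J}s_j$ and $a^\star=\mathbf 1\{\Sigma>0\}$. The function $F$ is convex in the variables of this line. Replacing every $a_i$ by $a^\star$ therefore decreases $F$ by at most $\gamma_0$. By (7) and Cauchy–Schwarz,

$$\tfrac12\mathbb E(a_n-a_0)^2+\mathbb E[(a^\star-a_0)\Sigma]\le O(\sqrt{\gamma_0}).$$

Both terms on the left are nonnegative. Since $\mathbb E\Sigma^2=|J|$ and $\mathbb E\Sigma^4\le3|J|^2$, Hölder's inequality gives $\mathbb E[a^\star\Sigma]=\frac12\mathbb E|\Sigma|\ge\sqrt{|J|/12}$. Consequently,

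$$\sum_{j\in J}\hat a_n(j)=\mathbb E[a_n\Sigma]\ge\sqrt{|J|}\,\big(12^{-1/2}-O(\gamma_0^{1/4})\big).$$

By (7), the left side is $O(\sqrt{\gamma_0|J|})$. For small $\gamma_0$ this is a contradiction, whatever the number of fronts. □

### B.3 Proof of Proposition 3.4

**A nonnegative majorant.** Substitute $x=(\mathbf 1+w)/2$ and write $F=\frac12w^\top Hw+b^\top w+\text{const}$. Call a matrix $B$ *slow* if $Bw/\pi\in\mathcal F_{t+1}$ whenever $w\in\mathcal F_t$ and $t\ge-1$. By Proposition 3.2, $b/\pi\in\mathcal F_0$ and $H$ is slow.

Split $H=H'+H''$, where $H'$ comes from the squared differences in (2). The entrywise absolute value $|H'|$ is slow by the third case of Appendix B.1. Its entries sum to $n^2$ per module.

The matrix $H''$ is supported on $O(n^2)$ pairs of blocks per module, and $|H''_{uv}|\le L'\pi_u\pi_v$ for an absolute integer $L'$. Let $C$ be $|H'|$ plus the matrix equal to $L'\pi_u\pi_v$ on those pairs and zero elsewhere. The added matrix maps every vector to $\pi$ times a block-constant vector. So $C$ is symmetric and slow, dominates $|H|$ entrywise, and links only equal or consecutive modules.

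Put $c_u=|b_u|+\sum_vC_{uv}>0$. Then $c/\pi\in\mathcal F_0$, so $\widetilde C=C+4\,\mathrm{diag}(c)$ is slow. The vector $b$ vanishes on the lines and has bounded entries elsewhere. Hence the $c_u$ sum to at most $C_1n^2$ in each module, for an absolute integer $C_1$. Set $T=C_1Gn^2$ and $\Lambda=2000kT$.

**The template.** Take *working vertices* $(u,\sigma)\in\mathcal U\times\{\pm1\}$ and *anchors* $\rho_1,\dots,\rho_k$. Define symmetric weights by

$$A_{(u,\sigma),(v,\sigma')}=\tfrac12(\widetilde C_{uv}+\sigma\sigma'H_{uv}),\qquad A_{\rho_a,\rho_{a'}}=\Lambda\,\mathbf 1\{a\ne a'\},$$

$$A_{(u,\sigma),\rho_1}=c_u+\tfrac12\sigma b_u,\qquad A_{(u,\sigma),\rho_2}=c_u-\tfrac12\sigma b_u,\qquad A_{(u,\sigma),\rho_a}=10c_u\quad(a\ge3).$$

The weights are nonnegative and rational, and the graph is connected. Vertex $(u,\sigma)$ has degree at most $10kc_u$. Each anchor sends at most $20T$ to the working vertices. Thus $S_A\le k(k-1)\Lambda+40kT\le k^2\Lambda$.

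In $\mathcal P_t$, the anchors are singletons. Working vertices $(u,\sigma)$ and $(v,\sigma')$ share a class when $\sigma=\sigma'$ and all vectors of $\mathcal F_t$ agree at $u$ and $v$. By slowness and $b/\pi,c/\pi\in\mathcal F_0$, the weight from $(u,\sigma)$ to a class of $\mathcal P_t$, divided by $\pi_u$, is constant on each class of $\mathcal P_{t+1}$. Summing over classes shows the same for the degree divided by $\pi_u$. This proves item 1.

Let $X^{(0)}$ be uniform on the working vertices. At $\rho_a$, mix the point mass at $a$ with the uniform distribution, giving the latter weight $\frac1{100k}$. Edges between anchors contribute at most $\Lambda/100$ to $f(X^{(0)})$. The other edges contribute at most $20kT=\Lambda/100$. Hence every $X$ in item 2 has $f(X)\le\Lambda/20$.

**Locating the anchors.** Let $Z_a$ be the row of $X$ at $\rho_a$. Then $\sum_{a<a'}\langle Z_a,Z_{a'}\rangle\le\frac1{20}$. Since $\|\sum_aZ_a\|_2^2\ge k$ and $\|Z_a\|_2^2\le\|Z_a\|_\infty$, we obtain $\sum_a(1-\|Z_a\|_\infty)\le\frac1{10}$. No two anchors share a dominant label, since their inner product would be at least $0.81$. After permuting labels,

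$$\sum_a(1-Z_{aa})\le\tfrac1{10}.$$

Call a label *forbidden* at $\rho_a$ if it differs from $a$, and at a working vertex if it is at least $3$. Let $\phi_i$ be the forbidden mass in row $i$.

At $\rho_a$, the entry of $AX$ is at most $\Lambda/10+20T$ for label $a$, and at least $0.9\Lambda$ for every other label. At $(u,\sigma)$, it is at most $(5+1.5+1)c_u$ for label $1$, and at least $9c_u$ for a forbidden label. In both cases,

$$d_i\phi_i\le10k\,\mathrm{gap}_i(X).\tag{8}$$

**Removing forbidden mass.** Let $\kappa>0$ be small in terms of $k$. Suppose that the anchors have total gap at most $\kappa G$, and that the working vertices of each module have total gap at most $\kappa$. We derive a contradiction.

Form $X'$ by moving forbidden mass to label $a$ at $\rho_a$, and to label $1$ at working vertices. Then

$$|\mathrm{gap}_i(X')-\mathrm{gap}_i(X)|\le2d_i\phi_i+2\sum_jA_{ij}\phi_j .$$

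By (8), each anchor has $\phi_i=O_k(\kappa/n^2)$, and $\sum d_i\phi_i=O_k(\kappa)$ in each module. A module has volume $O_k(n^2)$ and is adjacent only to itself, its two neighbors, and the anchors. So every module has gap at most some $\kappa'=O_k(\kappa)$ at $X'$.

**Recovering the quadratic program.** Write $X'_{(u,\sigma),1}-X'_{(u,\sigma),2}=\bar w_u+\sigma w_u$. Then $x=(\mathbf 1+w)/2$ lies in the box and in $\mathcal F_{Gn^3}$. At $(u,\sigma)$, the first two entries of $AX'$ differ by $(\widetilde C\bar w)_u+\sigma(Hw+b)_u$.

Compare this row of $X'$ with the row supported on labels $1,2$ whose entries differ by $\sigma w'$. Summing over $\sigma$ and maximizing over $w'\in[-1,1]$ gives

$$\sum_\sigma\mathrm{gap}_{(u,\sigma)}(X')\ge\bar w_u(\widetilde C\bar w)_u+\gamma(x_u).$$

Let $E_g$ be the sum of $c_u\bar w_u^2$ over module $g$, and let $E=\max_gE_g$. Summing over the module and using $|\bar w_u\bar w_v|\le\frac12(\bar w_u^2+\bar w_v^2)$ gives

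$$\Gamma_g(x)+4E_g-2E\le\kappa'.$$

A maximizing $g$ shows that $2E\le\kappa'$. Hence $\Gamma_g(x)\le2\kappa'$ for every $g$.

Register $K$ is released at time $K(n+3)-1>Gn^3$, so $x$ is constant on it. This contradicts Proposition 3.3 once $2\kappa'\le\gamma_0$.

Therefore some module has gap above $\kappa$, or the anchors have gap above $\kappa G$. Their volumes are $O_k(n^2)$ and $O_k(Gn^2)$, respectively. Item 2 follows. □

### B.4 Proof of Proposition 3.5

**The graph.** For this construction only, rescale $A$ to have integer entries, with degrees $d_i$. Let $q$ be a large multiple of $2\prod_id_i^2$. Create $d_i$ vertices of type $i$. Join distinct vertices of types $i,j$ by $qA_{ij}/(d_id_j)$ parallel edges, and put $qA_{ii}/(2d_i^2)$ loops at each vertex of type $i$.

Every finite connected multigraph has finite covers of arbitrarily large girth, because its fundamental group is free and hence residually finite. Take such a cover with girth above $2M+3$. It is simple and $q$-regular. A vertex of type $i$ has $qA_{ij}/d_i$ neighbors of type $j$, and the number of vertices of type $i$ is proportional to $d_i$. This proves item 1.

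**Equal neighborhoods.** Take two vertices whose types share a class of $\mathcal P_M$. Their radius-$M$ neighborhoods are trees. We match these trees level by level, so that matched vertices at depth $t$ share a class of $\mathcal P_{M-t}$.

For $t<M$, Proposition 3.4(1) shows that two matched vertices have equally many neighbors in each class of $\mathcal P_{M-t-1}$. Their parents, if any, share such a class. Their children can therefore be matched class by class. The resulting isomorphism preserves $X^{(0)}$, so the two outputs have the same mean.

**Fluctuations.** Let $\Xi=X-\bar X$. Write its orthogonal Hoeffding decomposition in the vertex seeds as $\Xi=\sum_{\mathcal I\ne\emptyset}\Xi^{\mathcal I}$. Row $i$ of $\Xi^{\mathcal I}$ vanishes unless every vertex of $\mathcal I$ is within distance $M$ of $i$.

Thus $\Xi^{\mathcal I}$ is supported in a ball of radius $M$, and $W\Xi^{\mathcal I}$ uses only edges of the concentric ball of radius $M+1$. That ball is a tree of maximum degree $q$, so its adjacency matrix has norm at most $2\sqrt q$. Orthogonality gives

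$$\mathbb E\|W\Xi\|_F^2\le4q\,\mathbb E\|\Xi\|_F^2\le4qN.$$

Now $|f(X)-f(\bar X)|\le\sqrt N\|W\Xi\|_F$, and

$$|\mathrm{Gap}_V(X)-\mathrm{Gap}_V(\bar X)|\le2\sqrt N\|W\Xi\|_F+\Big|\sum_{i\in V}\langle(W\bar X)_i,\Xi_i\rangle\Big|.$$

The terms of the last sum are centered and bounded by $q$. Terms at distance greater than $2M$ are independent, so the sum has variance at most $Nq^{2M+3}$. Since $S=Nq$, both expected deviations are at most

$$S\Big(4/\sqrt q+\sqrt{q^{2M+1}/N}\Big).$$

Choose $q$ large, and then the girth, and hence $N$, large. □

### B.5 Proof of Theorem 3.1

Set $n=\lfloor\min\{M^{1/3},\lambda^{-1/2}\}\rfloor\ge1$ and $G=\lceil M/n^3\rceil$. Then $\lambda\le n^{-2}$ and $M\le Gn^3\le2M$, so $S_A=O_k(M/n)$. Apply Proposition 3.5 with

$$\theta=\zeta\min\Big\{\frac1{100k^2},\frac c{2S_A}\Big\},$$

and condition on the shared seed.

If $\bar X$ is not $\frac3{100k^2}$-admissible, Markov's inequality shows that $X$ is not $\frac1{50k^2}$-admissible with probability at least $1-\zeta$.

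Otherwise, Proposition 3.4(2) supplies a set $V$ for $\bar X$. By Markov's inequality, with probability at least $1-\zeta$,

$$\mathrm{Gap}_V(X)\ge\frac c2\max\Big\{\frac S{S_A},\frac{\mathrm{vol}(V)}{n^2}\Big\}.$$

Since $\lambda\le n^{-2}$, Proposition 2.1(3) gives $R_\lambda(X)\ge c^2S/(16S_A)=\Omega_k(Sn/M)$. Finally, $n\ge\frac12\min\{M^{1/3},\lambda^{-1/2}\}$. □

## C PROOFS FOR THE RECURRENT NETWORK

### C.1 Proof of Theorem 4.1

Define

$$[X,Y]=\langle X,(W-\mu D)Y\rangle,\qquad Q(X)=[X,X],\qquad\psi(X)=\tfrac\mu2\|X\|_D^2 .$$

Then $|[X,Y]|\le2\|X\|_D\|Y\|_D$ and $f=\frac12Q+\psi$. Moreover,

$$R_\mu(X)=\max_{Y\in\Delta_k^N}\{[X,X-Y]+\psi(X)-\psi(Y)\}.$$

The iterates $X_t,Y_t,Z_t,U_t$ are feasible. Implicit constants below are absolute, and sums run over $1\le t\le T$ for an arbitrary $T\ge1$.

**The projected step.** Put $E_t=Y_t-Y_{t-1}$. Then $X_t=\widehat X_t+\frac{\alpha\beta}2E_t$, where $\frac{\alpha\beta}2\le\frac\mu8$. The point $Y_t$ minimizes $[\widehat X_t,Y]+\psi(Y)$. For every feasible $Y$, strong convexity gives

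$$\begin{aligned}[X_t,Y_t-Y]+\psi(Y_t)-\psi(Y)&\le\tfrac{\alpha\beta}2[E_t,Y_t-Y]-\psi(Y-Y_t)\\&\le\tfrac14\psi(E_t)-\tfrac34\psi(Y-Y_t).\end{aligned}\tag{9}$$

In particular,

$$R_\mu(X_t)\le[X_t,X_t-Y_t]+\tfrac14\psi(E_t)+\psi(X_t)-\psi(Y_t).\tag{10}$$

**Two identities.** Set $U_0=X_0=X^{(0)}$ and

$$V_t=U_{t+1}-U_t,\qquad\dot X_t=X_t-X_{t-1}=\tfrac12(V_t+V_{t-1}),\qquad r=\tfrac1\alpha+\tfrac1\beta-1,\qquad m=\tfrac1{\alpha\beta}-\tfrac r2 .$$

We have $\|V_t\|_D\le\beta\sqrt{2S}$ and $\frac1\beta\le r\le\frac2\beta$. Since $\alpha\le\frac14$, also $1\le(m-\frac r2)/r\le\frac1\alpha$.

Eliminating $Z$ from (3) gives

$$Y_t=U_t+m(V_t-V_{t-1})+r\dot X_t=X_t+(2m-\tfrac12)V_t-(2m-r)\dot X_t .$$

Put $\Psi_t=\frac12[U_t,U_{t+1}]+\frac m2Q(V_t)$, so that $|\Psi_t|=O(S)$. Pairing the first expression with $\dot X_t$ and the second with $X_t$ yields

$$[\dot X_t,Y_t]=rQ(\dot X_t)+\Psi_t-\Psi_{t-1},\tag{11}$$

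$$[X_t,X_t-Y_t]=(m-\tfrac r2)\big(Q(\dot X_t)+Q(X_t)-Q(X_{t-1})\big)-(m-\tfrac14)\big(Q(U_{t+1})-Q(U_t)\big).\tag{12}$$

**Summation.** Let $\Phi_t=[X_t,Y_t]+\psi(Y_t)$, so that $|\Phi_t|=O(S)$. For $t\ge2$, apply (9) at time $t-1$ with $Y=Y_t$:

$$\Phi_t-\Phi_{t-1}\ge[\dot X_t,Y_t]+\tfrac34\psi(E_t)-\tfrac14\psi(E_{t-1}).$$

The terms $[\dot X_1,Y_1]$ and $\psi(E_1)$ are $O(S)$. Summing and using (11), we obtain

$$r\sum Q(\dot X_t)+\tfrac12\sum\psi(E_t)\le O(S).$$

Insert this into the sum of (12), and use $|Q(X_T)-Q(U_{T+1})|=O(\beta S)$. The result is

$$\sum\Big([X_t,X_t-Y_t]+\tfrac14\psi(E_t)\Big)+\tfrac12(r-\tfrac12)\big(Q(X_T)-Q(X_0)\big)\le O(S/\alpha).\tag{13}$$

The function $\psi$ is convex and nonnegative. The three averaging steps therefore give

$$\begin{aligned}\sum\psi(Z_{t+1})&\le\sum\psi(Y_t)+(\tfrac1\alpha-1)\psi(X_0),\\ \sum\psi(U_{t+1})&\le\sum\psi(Z_{t+1})+(\tfrac1\beta-1)\psi(X_0),\\ \sum\psi(X_t)&\le\sum\psi(U_{t+1})+\tfrac12\psi(X_0).\end{aligned}$$

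Thus $\sum(\psi(X_t)-\psi(Y_t))\le r\mu S/2$. Combine this with (10), (13) and $f=\frac12Q+\psi$. For an absolute constant $C_0\ge1$,

$$\sum_{t=1}^TR_\mu(X_t)+(r-\tfrac12)\big(f(X_T)-f(X_0)\big)\le\frac{C_0S}\alpha+r\mu S.\tag{14}$$

**Parameters.** Choose $\tau=\delta/(4C_0)$ and $\mu=\min\{\delta/4,\lambda+\varepsilon/2\}$. Since $R_\mu\ge0$, (14) gives

$$f(X_T)-f(X_0)\le(2C_0\tau+2\mu)S\le\delta S$$

for every $T$. Since $|f|\le S/2$, it also gives $\sum R_\mu(X_t)\le(C_0+4)S/\beta$.

Finally, $R_\lambda\le R_\mu+\max\{\mu-\lambda,0\}S\le R_\mu+\varepsilon S/2$. It suffices to take $M=\lceil2(C_0+4)/(\beta\varepsilon)\rceil$. This has the stated order because $\mu\ge\delta(\varepsilon+\lambda)/8$. □

### C.2 Proof of Corollary 4.2

For the upper bound, apply Theorem 4.1 with accuracy $\varepsilon/2$, and use the shared seed to output a uniformly random layer. Markov's inequality gives success probability at least $\frac12$.

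For the lower bound, Theorem 3.1 with $\zeta=\frac14$ forces $c_k\min\{M^{-2/3},\lambda^{-1/2}M^{-1}\}\le\varepsilon$ at every successful depth $M\ge1$. Hence

$$M\ge\min\Big\{\Big(\frac{c_k}\varepsilon\Big)^{3/2},\ \frac{c_k}{\varepsilon\sqrt\lambda}\Big\}=\Omega_k\big(\varepsilon^{-1}(\varepsilon+\lambda)^{-1/2}\big).$$

For small $\varepsilon$ this excludes depth $1$, and therefore also depth $0$. □
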